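# A Short Proof of the Longest Path Theorem for Non-Splittable Detour-to-Depot Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a fixed tour of $n$ customers whose integer demands range independently over intervals below the vehicle capacity. Erera, Morales and Savelsbergh showed that, under non-splittable detour-to-depot recourse, the worst-case time spent on detours is the length of a longest path in a certain acyclic network, and can be found in $O(n^4)$ time. We give a short, self-contained proof. Its idea is to prescribe the largest possible load for every stretch of the tour that ends in a restock, after which the stretches no longer interact. We also show that $O(n^2)$ time suffices for the same problem.

## 1 Introduction

In the vehicle routing problem with stochastic demands, a vehicle that runs short must restock at the depot, and its tour takes longer than planned. A hard limit on duration can therefore be checked only by finding the demands that cause the greatest delay. Erera et al. (2010) call this the *adversarial problem*. Their main result, Theorem 1, solves it by a longest path computation when integer demands lie in intervals below the capacity and deliveries may not be split.

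The difficulty is that consecutive restocks are coupled. The demand that triggers one restock also uses up inventory before the next. Each arc of the network tests only a local condition, and one must show that a single demand vector produces all the restocks along a path.

In this paper, we remove the coupling. The proposed restocks cut the tour into disjoint blocks, and we decide in advance that each block will receive the largest total demand that the capacity and its upper bounds allow. Triggering a restock then becomes a constant lower bound on one demand. What remains is to find, separately in each block, integers within given bounds that have a given sum. The arc conditions say exactly that this can be done.

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 proves the theorem. Section 5, which is not needed for that proof, lowers the running time to $O(n^2)$. Section 6 concludes.

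## 2 Related Literature

The problem, the network and the theorem are taken from Erera et al. (2010), who refer to Morales (2006) for a treatment of several recourse policies. Our numbering and comparisons refer to their manuscript of March 2009, which contains the only proof we have seen.

That proof adds one recourse action at a time. It uses an iterative construction of a vector whose partial sums cross a threshold at a specified position (Lemma 3), a lower bound on a triggering demand (Lemma 4), and separate characterizations of the first and the later actions (Propositions 3 and 4). Adding an action reselects the demand that triggered the previous one, so one must also check that the earlier actions can be preserved. This check is left implicit there.

One lemma below replaces these four statements and the check. Its necessity half uses the inequality behind their Lemma 4, which we rederive in a line, and raising demands from their lower bounds is also the device of their Lemma 3. The simplification comes from fixing all block totals beforehand. No threshold crossing has to be controlled, no earlier choice is revisited, and there is no induction on the number of actions.

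Other work treats duration through the demand distribution. Mendoza et al. (2016) use chance constraints and penalties, and Florio et al. (2021) impose probabilistic duration constraints under optimal restocking. Finally, the non-splittable policy groups customers just as the Next Fit rule of Johnson (1973) packs items into bins; condition (1) below is the usual description of that rule. We use no result from any of these works.

## 3 The Adversarial Problem

A vehicle of integer capacity $Q$ leaves depot $0$ fully loaded and follows the tour $\mathcal T=\{1,\dots,n\}$ in order. Demands belong to
$$
\mathcal U=\{d\in\mathbb Z_+^n:\underline d\le d\le\bar d\},
$$
where $\underline d\le\bar d$ are nonnegative integer vectors and $0<\bar d(i)<Q$ for every customer $i$. We give all vectors the entry $0$ at the depot, and write
$$
x[j,i)=\sum_{\ell=j}^{i-1}x(\ell).
$$
Running times count arithmetic operations and comparisons.

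**Definition 1 (Policy $\mathcal P^{NS}$)** *A recourse action occurs at customer $i$ exactly when $d(i)$ exceeds the inventory on arrival. The vehicle then travels to the depot, refills to $Q$, returns, and delivers all of $d(i)$.*

An action at $i$ adds the round-trip travel time $c_i=l(i,0)+l(0,i)\ge0$. The adversarial problem is to compute $\Phi(\mathcal T,\mathcal P^{NS})$, the maximum total added time over $d\in\mathcal U$.

Consider a sequence $0=i_0<i_1<\dots<i_m\le n$. Its *cost* is $c_{i_1}+\dots+c_{i_m}$. Its *blocks* are the $m$ disjoint intervals $[j,i)=\{j,\dots,i-1\}$, where $j$ and $i$ are consecutive terms. A vector $d\in\mathcal U$ *realizes* the sequence if its first $m$ recourse actions occur at $i_1,\dots,i_m$; further actions may follow. Since service of each block starts with a full vehicle and demands are nonnegative, this is equivalent to
$$
d[j,i)\le Q<d[j,i)+d(i)\qquad\text{for every block }[j,i). \tag{1}
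$$

## 4 Solving the Adversarial Problem

### 4.1 The network

We recall the network $\mathcal G_1=\mathcal G_1(\mathcal T,\mathcal P^{NS})$ of Erera et al. (2010). They let $R$ be the maximum possible number of recourse actions; we allow any integer upper bound $R\le n$ on that number. Put
$$
\underline d(i/j)=\max\{1,\;Q+1-\bar d[j,i)\}.
$$
The nodes are $s$, $t$, the triples $(1,i/0)$ with $2\le i\le n$, and the triples $(r,i/j)$ with $2\le r\le R$ and $r\le j<i\le n$. They are joined by three kinds of arcs:

1. An arc of length $c_k$ goes from $s$ to $(1,k/0)$ if
$$
\underline d[0,k)\le Q<\bar d[0,k)+\bar d(k). \tag{2}
$$
2. An arc of length $c_k$ goes from $(r,i/j)$ to $(r+1,k/i)$ if
$$
\max\{\underline d(i),\underline d(i/j)\}+\underline d[i+1,k)\le Q<\bar d[i,k)+\bar d(k). \tag{3}
$$
3. An arc of length $0$ goes to $t$ from every triple that has an incoming arc but no outgoing arc of the second kind.

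The network is acyclic because $r$ increases along arcs between triples. Let $L(\mathcal G_1)$ be the maximum length of an $s$–$t$ path, or $0$ if there is none.

### 4.2 Paths and demand realizations

**Lemma 1** *A sequence $0=i_0<i_1<\dots<i_m\le n$ is realized by some $d\in\mathcal U$ if and only if*
$$
s,\ (1,i_1/i_0),\ \dots,\ (m,i_m/i_{m-1})
$$
*is a path in $\mathcal G_1$.*

*Proof.* For each block $[j,i)$, define
$$
w(j,i)=\min\{Q,\ \bar d[j,i)\},\qquad e(i)=\max\{\underline d(i),\ Q+1-w(j,i)\},
$$
and let $e$ agree with $\underline d$ outside $\{i_1,\dots,i_m\}$. Note that $Q+1-w(j,i)=\underline d(i/j)$. Along the proposed path, the left inequalities in (2) and (3) therefore say that $e$ has total at most $Q$ on each block. The right inequalities say that $e(k)\le\bar d(k)$ for $k=i_1,\dots,i_m$, because $\bar d(k)\ge\max\{1,\underline d(k)\}$ always holds. Together, the arc conditions read
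$$
e\le\bar d\qquad\text{and}\qquad e[j,i)\le Q\ \text{ for every block }[j,i). \tag{4}
$$

($\Rightarrow$) Let $d\in\mathcal U$ satisfy (1). Each block has $d[j,i)\le w(j,i)$, so $d(i)\ge Q+1-w(j,i)$. Hence $e\le d\le\bar d$, and (4) follows. The listed nodes exist because $m\le R$ and no action can occur at customer 1.

($\Leftarrow$) By (4), each block satisfies
$$
e[j,i)\le w(j,i)\le\bar d[j,i).
$$
Raise the entries of $e$ in that block by unit steps, staying at most $\bar d$, until their total is $w(j,i)$. The blocks are disjoint, so this yields one vector $d\in\mathcal U$ with $d\ge e$ and $d[j,i)=w(j,i)$ for all blocks. Then $d[j,i)\le Q$ and $d(i)\ge e(i)>Q-d[j,i)$, which is (1). $\square$

**Theorem 1 (Erera et al. 2010)** *Under the assumptions of Section 3,*
$$
\Phi(\mathcal T,\mathcal P^{NS})=L(\mathcal G_1(\mathcal T,\mathcal P^{NS})),
$$
*and a longest $s$–$t$ path computation on $\mathcal G_1$ finds this value in $O(n^4)$ time.*

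*Proof.* The realizable sequences are the initial segments of the complete sequences of recourse actions. Since all $c_i\ge0$, their maximum cost is $\Phi$. By Lemma 1, $\Phi$ is thus the maximum length of a path that starts at $s$ and avoids $t$. Any such path with at least one arc extends to $t$ without losing length, and arcs into $t$ have length $0$. Hence $\Phi=L(\mathcal G_1)$, both being $0$ if no arc leaves $s$.

There are $O(n^3)$ nodes and $O(n^4)$ candidate arcs, those of the second kind being indexed by $(r,j,i,k)$. With prefix sums of $\underline d$ and $\bar d$, each test (2) or (3) takes constant time. A longest path in an acyclic network is found in time linear in its size, which gives the bound. $\square$

The exact maximum number of actions need not be known beforehand. By Lemma 1, it is the largest $r$ reached from $s$ in the network with $R=n$ (or $0$ if no triple is reached), so it too is found in $O(n^4)$ time.

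**Example:** Let $Q=5$, $\underline d=(1,1,1,1,1)$ and $\bar d=(3,3,2,2,3)$. The vector $\bar d$ causes actions at customers 2 and 4. To obtain actions at 3 and 5 instead, we compute $w(0,3)=5$, $w(3,5)=4$ and $e=(1,1,1,1,2)$. Condition (4) holds, and filling the two blocks gives $d=(3,2,2,2,2)$, which causes the desired actions.

## 5 The Running Time Revisited

Condition (3) does not involve $r$, and it is monotone in $j$. Each of these facts saves a factor of $n$.

**Proposition 1** *Under the assumptions of Section 3, $\Phi(\mathcal T,\mathcal P^{NS})$ and a demand vector attaining it can be computed in $O(n^2)$ time.*

*Proof.* For $0\le i<k\le n$, let $f(i,k)$ be the maximum cost of a realizable sequence whose last two terms are $i$ and $k$, with $\max\emptyset=-\infty$. Then $\Phi=\max\{0,\max_{i<k}f(i,k)\}$. Apply Lemma 1 with $R=n$. It gives $f(0,k)=c_k$ if (2) holds and $f(0,k)=-\infty$ otherwise, and for $i\ge1$,
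$$
f(i,k)=c_k+\max\{f(j,i):0\le j<i,\ (j,i,k)\text{ satisfies (3)}\}.
$$

Process $i=1,\dots,n-1$ in order. The right inequality of (3) does not involve $j$. The leftmost expression in (3) is nondecreasing in both $j$ and $k$. Thus the indices $j$ satisfying the left inequality form a possibly empty initial segment of $\{0,\dots,i-1\}$, which can only shrink as $k$ grows. One decreasing pointer finds all these segments in $O(n)$ time. After tabulating the prefix maxima of $f(0,i),\dots,f(i-1,i)$, we obtain each $f(i,k)$ in constant time. The total is $O(n^2)$.

If $\Phi=0$, every $d\in\mathcal U$ is optimal. Otherwise, recover an optimal sequence by backtracking and fill its blocks as in Lemma 1. This takes $O(n)$ time if maximizing indices are stored and each demand in turn is raised, in a single step, as far as its upper bound and the block total permit. The resulting vector realizes the sequence, so its added time is at least $\Phi$, and hence equals $\Phi$. $\square$

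## 6 Conclusion

For non-splittable detour-to-depot recourse with interval demands, a sequence of recourse actions that can occur at all can occur with every block at its largest possible load. This fact gives the longest path theorem directly, along with an explicit worst-case demand vector. The argument needs the freedom to raise demands in different blocks independently, so uncertainty sets that also limit total demand would require a further idea.
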